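\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\wad}{W_{\mathrm{ad}}}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Bound tightening for McCormick relaxations in PDE-constrained optimization: exactness, sharp thresholds, and hardness}
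\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what optimization-based bound tightening (OBBT) achieves for McCormick relaxations of PDEs with a bilinear term. The spectral radius of the modulus of the Green's function decides whether OBBT removes the conservatism of the initial state bounds or stalls. For coercive elliptic equations, OBBT converges to the exact state bounds at a mesh-independent linear rate, and for suitable initial bounds all linear programs of a sweep reduce to two linear PDEs. This rests on a maximum principle for the locally averaged equation. For the two-dimensional Helmholtz equation with wave number $k$, OBBT stalls once the contrast exceeds the order $k^{-3/2}$. Above the order $k^{-5/4}$, the dual bound of a cloaking problem is trivial for every valid choice of state bounds. Both exponents are sharp. Finally, for elliptic tracking problems with nonnegative source, the tightened relaxation has no gap in the absence of a total variation penalty, whereas every fixed positive penalty makes the problem NP-hard.
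\end{abstract}

\section{Introduction}\label{sec:intro}
Certifying global optimality in a nonconvex optimal control problem requires dual bounds. For PDEs with a bilinear term $uw$, Leyffer and Manns \cite{LM} proposed to obtain them from McCormick inequalities \cite{McC}. Kaltenbacher and Manns \cite{KM} applied the approach to inverse problems, and Pokotylo and Manns \cite{PM} established it on multi-dimensional domains. We study the two model problems of \cite{PM}.

The first one is
\begin{equation}\label{eq:ocpe}\tag{OCP$_E$}
\min_{u,w}\ j(u,w)+\alpha\TV(w)\quad\text{s.t.}\quad Lu+wu=f,\quad u\in H_0^1(\Omega),\quad w\in\wad,
\end{equation}
where $\wad=\{w\in L^\infty(\Omega): w_\ell\le w\le w_u\}$ for constants $w_\ell<w_u$. Here, $\Omega\subset\R^n$, $n\le3$, is a bounded Lipschitz domain, $f\in L^2(\Omega)$, and $L=-\div(A\nabla\,\cdot)$ has bounded, measurable, uniformly elliptic coefficients. We assume
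\[
w_\ell>-\lambda,\qquad \lambda\coloneqq\inf\Big\{\int_\Omega A\nabla v\cdot\nabla v: v\in H^1_0(\Omega),\ \|v\|_{L^2}=1\Big\}.
\]
The second one is posed on a square $\Omega\subset\R^2$ and reads
\begin{equation}\label{eq:ocph}\tag{OCP$_H$}
\begin{aligned}
\min_{u,w}\ &j(u,w)+\alpha\TV(w)\\
\text{s.t. }&-\Delta u-k^2u=k^2\tilde q\,1_{\tilde\Omega}\,w(u+u_0)\text{ in }\Omega,\quad \partial_nu=iku\text{ on }\partial\Omega,\quad w\in\wad,
\end{aligned}
\end{equation}
with design region $\tilde\Omega$, contrast $\tilde q>0$, and incident wave $u_0(x)=e^{ikd\cdot x}$, $|d|=1$.

McCormick inequalities depend on pointwise bounds for $u$. Analytical bounds are conservative, so they are improved by optimization-based bound tightening (OBBT): every value or local average of $u$ is minimized and maximized over the current relaxation, and this sweep is repeated. OBBT dominates the cost of the method. On the finest grid in \cite{PM}, a sweep consists of $32\,768$ linear programs (LPs), and convergence takes almost 23 hours. The authors observe that the number of sweeps hardly depends on the mesh and that the final gap is tiny. Their warm starts rely on the expectation that the LPs of nearby cells have similar solutions. The available theory guarantees that the tightened bounds remain valid, but it does not say how good they become. For \eqref{eq:ocph}, it is restricted to small $k$.

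We answer this question with the following results.
\begin{enumerate}
\item OBBT is governed by the spectral radius $\varrho$ of the modulus of the scaled Green's function (Theorem~\ref{thm:threshold}). For real equations with $\varrho<1$, the influence of large initial bounds decays geometrically. For $\varrho>1$ and a nonvanishing kernel, a fixed fraction of them persists forever.
\item For \eqref{eq:ocpe}, with or without local averaging, OBBT converges to the \emph{exact} range of the states with the factor $(w_u-w_\ell)/(\lambda+w_u)$ per sweep. For suitable initial bounds, all maximization problems of a sweep have a common solution, and so do all minimization problems. A sweep thus costs two linear PDE solves (Theorem~\ref{thm:exact}).
\item For a cloaking instance of \eqref{eq:ocph}, OBBT breaks down at $\tilde q\asymp k^{-3/2}$. The McCormick relaxation itself breaks down at $\tilde q\asymp k^{-5/4}$, even if the exact state bounds are supplied (Theorem~\ref{thm:helmholtz}). Both happen far below $\tilde q\asymp k^{-1}$, in a regime where no design changes the tracking term appreciably.
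\item For \eqref{eq:ocpe} with $f\ge0$ and a tracking objective, the tightened relaxation has no gap if $\alpha=0$, and we bound the gap for small $\alpha$ (Corollary~\ref{cor:gap}). For every fixed $\alpha>0$, the problem is NP-hard, already for the Laplacian on a rectangle (Theorem~\ref{thm:hard}). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method can always close the remaining gap.
\end{enumerate}

Limits of iterated domain reduction in finite dimensions are studied in \cite{CL}. The closest relatives of the first two results come from interval linear systems. There, the condition $\varrho<1$ is known as strong regularity \cite{Neu}, the interval Gauss--Seidel method yields the exact hull for M-matrices \cite{BN}, and Beaumont \cite{Bea} computes enclosures by LPs with chords of the absolute value. Our convergence proof compares OBBT with the classical monotone iteration \cite{Sat}. The order structure that this requires is not evident after local averaging, and we establish it in Theorem~\ref{thm:mp}.

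Angeris, Vu\v{c}kovi\'c, and Boyd \cite{AVB2} showed that design problems become convex once the signs of the field are fixed, which is the mechanism behind the case $\alpha=0$. They also note NP-hardness for general constraint sets. In Theorem~\ref{thm:hard}, the operator is fixed and all signs are known. Large McCormick gaps for bilinear functions on a cube are constructed in \cite{Bol}. Dual bounds for wave problems that use quadratic constraints in place of state bounds are developed in \cite{AVB1,KuM}; our negative results for \eqref{eq:ocph} do not concern them.

Section~\ref{sec:notation} collects notation and the estimates that we cite. Section~\ref{sec:obbt} defines OBBT and proves the threshold theorem. Section~\ref{sec:models} treats \eqref{eq:ocpe}, then \eqref{eq:ocph}, and then the effect of the total variation. Section~\ref{sec:conclusion} concludes, and the appendix contains an auxiliary Harnack inequality.

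\section{Notation and Constants}\label{sec:notation}
The letters $c$ and $C$ denote positive constants that may change from line to line. We write $t^\pm=\max\{\pm t,0\}$, $|E|$ for the measure of $E$, $\avg_E$ for the mean over $E$, and $U_r(x)$ for an open ball.

\paragraph{Grids.} We fix $\kappa>0$. A grid of size $h>0$ is a finite partition of $\Omega$ into cells $Q$ of diameter at most $h$, each containing a ball $U_{2\kappa h}(x_Q)$. The operator $P_h$ replaces a function by its mean on each cell. We call $Q^\circ\coloneqq\overline{U_{\kappa h}(x_Q)}$ the core of $Q$ and denote the union of the cores by $Z$. The case without averaging is included as $h=0$ with $P_0=I$.

\paragraph{Boxes.} Let $\K\in\{\R,\C\}$. Inequalities in $\C$ are understood separately for real and imaginary parts. A box $B=[a,b]$ is given by continuous $\K$-valued functions $a\le b$. We set $|z|_\infty=\max\{|\Re z|,|\Im z|\}$ and $\I=\{z\in\K:|z|_\infty\le1\}$.

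\paragraph{Elliptic estimates.} Let $V\ge0$ be bounded. We use the following facts for $L$ and its adjoint $L^*$.
\begin{itemize}
\item[(E1)] $(L+V)^{-1}$ preserves nonnegativity and maps $L^2(\Omega)$ boundedly into a H\"older space on $\overline\Omega$ \cite[Theorems 8.1, 8.16, 8.29]{GT}.
\item[(E2)] If $v\ge0$, $(L+V)v\ge0$ in $U_{4r}$, and $r^2V\le1$, then $\avg_{U_{2r}}v\le C\inf_{U_r}v$ \cite[Theorem 8.18]{GT}.
\item[(E3)] If $v\ge0$ and $Lv\le F$ in $U_r$ for a constant $F\ge0$, then $\sup_{U_{r/2}}v\le C_p\big((\avg_{U_r}v^p)^{1/p}+r^2F\big)$ for every $p>0$ \cite[Theorem 4.1]{HL}.
\end{itemize}
For the Helmholtz equation on the square, we use \cite[Proposition 8.1.4]{Mel}.
\begin{itemize}
\item[(H)] For $k\ge1$ and $F\in L^2(\Omega,\C)$, the solution of $-\Delta v-k^2v=F$, $\partial_nv=ikv$ satisfies $k\|v\|_{L^2}+k^{-1}\|v\|_{H^2}\le C\|F\|_{L^2}$ with $C$ independent of $k$.
\end{itemize}

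\section{Relaxation with OBBT and its threshold}\label{sec:obbt}
We scale the control to $\omega\in[-1,1]$ and invert the differential operator that belongs to $\omega=0$. Both state equations then take the form
\begin{equation}\label{eq:state}
y=y_0+G(\omega y),\qquad (G\zeta)(x)=\int_XG(x,\xi)\zeta(\xi)\,d\xi .
\end{equation}
The set $X$ is the closure of the control region or, after local averaging, the finite set of cells.

\begin{assumption}\label{ass:G}
$X$ is a compact metric space with a finite Borel measure of full support, $y_0\in C(X,\K)$, and $x\mapsto G(x,\cdot)$ is continuous from $X$ to $L^2(X,\K)$. For each measurable $\omega:X\to[-1,1]$, equation \eqref{eq:state} has a unique solution $y_\omega$, and these solutions are uniformly bounded.
\end{assumption}

\paragraph{Relaxation.} We replace $\omega y$ by a new variable $\zeta$. For $B=[a,b]$, the McCormick inequalities are the linearizations of $(1\pm\omega)(y-a)\ge0$ and $(1\pm\omega)(b-y)\ge0$. Hence the relaxed feasible set $\calF(B)$ consists of all $(y,\omega,\zeta)$ with $|\omega|\le1$ and
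\begin{equation}\label{eq:mcc}
y=y_0+G\zeta,\qquad y+\zeta\in(1+\omega)B,\qquad y-\zeta\in(1-\omega)B\quad\text{a.e.}
\end{equation}
Adding and subtracting the inclusions gives
\begin{equation}\label{eq:zeta}
y(x)\in B(x),\qquad|\zeta(x)|\le\max_{z\in B(x)}|z|.
\end{equation}
The \emph{exact box} $B^*$ is the smallest box that contains all $y_\omega$, and $B$ is \emph{valid} if $B\supset B^*$. We denote the optimal value of the control problem by $m_\alpha$ and the infimum of its objective over $\calF(B)$ by $m_\alpha(B)$. For valid $B$, we have the dual bound $m_\alpha(B)\le m_\alpha$.

\paragraph{OBBT.} Starting from a valid box $B_0$, we let $B_{\nu+1}$ be the smallest box that contains $y$ for all $(y,\omega,\zeta)\in\calF(B_\nu)$. These $y$ are equicontinuous, so the new bounds are continuous, and $B^*\subset B_{\nu+1}\subset B_\nu$. This is one sweep of the procedure in \cite{LM,PM}. As there, the objective is not used during tightening.

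Let $T$ be the operator on $C(X)$ with kernel $|G(x,\xi)|$. It is compact, and we denote its spectral radius by $\varrho$. We set $\gamma_-=\gamma_+=1$ for $\K=\R$ and $\gamma_-=1/\sqrt2$, $\gamma_+=1+\sqrt2$ for $\K=\C$.

\begin{theorem}\label{thm:threshold}
Let Assumption~\ref{ass:G} hold.
\begin{enumerate}
\item Let $\varrho<\gamma_-$ and $\tilde T=T/\gamma_-$. The radii $r_\nu(x)=\max_{z\in B_\nu(x)}|z-y_0(x)|$ and $r^*(x)=\sup_\omega|y_\omega(x)-y_0(x)|$ satisfy
\[
r_\nu\le\tilde T^\nu r_0+(I-\tilde T)^{-1}\tilde T|y_0|\qquad\text{and}\qquad T|y_0|\le2(I+T)r^*.
\]
\item Let $\varrho>\gamma_+$, and let $G(x,\cdot)\ne0$ a.e.\ for every $x$. There is $\psi\in C(X)$ with $0<\psi\le\max\psi=1$ such that, for $B_0=R\I$ and all large $R$,
\[
B_\nu\supset y_0+(R-\|y_0\|_{L^\infty})\,\psi\,\I\qquad\text{for all }\nu.
\]
In particular, for any $\zeta\in L^\infty$ and any $\omega$ with $\|\omega\|_{L^\infty}<1$, the triple $(y_0+G\zeta,\omega,\zeta)$ lies in all $\calF(B_\nu)$ if $R$ is large enough.
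\end{enumerate}
\end{theorem}

Below the threshold, the limiting radius is thus bounded in terms of the exact one, whatever $B_0$ is. Above the threshold, the relaxation loses the coupling between control and state as $R\to\infty$, however many sweeps are performed.

\begin{proof}
\textbf{Below the threshold.} By \eqref{eq:zeta}, every feasible $y$ satisfies $|y-y_0|\le T(|y_0|+r_\nu)$. Passing from a disc to its enclosing square costs a factor $\sqrt2$, so $r_{\nu+1}\le\tilde T(|y_0|+r_\nu)$. Induction gives the first estimate.

For the second one, fix $x$ and let $\omega$ be the sign of the real or of the imaginary part of $G(x,\cdot)y_0$. One of these choices gives $|G(\omega y_0)(x)|\ge\frac12(T|y_0|)(x)$. The claim follows from $G(\omega y_0)=(y_\omega-y_0)-G(\omega(y_\omega-y_0))$.

\textbf{A pointwise feasibility criterion.} Let $y_0,v,\zeta\in\K$ and $r>0$ satisfy
\begin{equation}\label{eq:crit}
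|v|\le r,\qquad|\zeta|+|y_0|<r/\gamma_+.
\end{equation}
We claim that the inclusions in \eqref{eq:mcc} hold for $y=y_0+v$, $B=y_0+r\I$, and some $\omega\in[-1,1]$. With $\zeta'=\zeta-\omega y_0$ and $N_\pm(\omega)=|v\pm\zeta'|_\infty$, they read $N_\pm(\omega)\le(1\pm\omega)r$.

For every $\omega\in[-1,1]$, we have $N_++N_-\le2r$. Indeed, if both norms are attained in the same component, the sum is at most $2\max\{|v|,|\zeta'|\}$. Otherwise $\K=\C$, and the sum is at most $\sqrt2(|v|+|\zeta'|)\le\sqrt2(1+1/\gamma_+)r=2r$. Thus $(N_+-N_-)/(2r)$ maps $[-1,1]$ to itself, with Lipschitz constant at most $|y_0|/r<1$. At its fixed point, $N_\pm=\frac12(N_++N_-)\pm r\omega\le(1\pm\omega)r$. The fixed point depends continuously on the data.

\textbf{Above the threshold.} By the Krein--Rutman theorem, $T\psi=\varrho\psi$ for some $\psi\ge0$ with $\max\psi=1$. The assumption on the kernel gives $\psi>0$. Let $t=R-\|y_0\|_{L^\infty}$ and $\hat B=y_0+t\psi\I\subset B_0$. For $x\in X$ and $e\in\K$ with $|e|=1$, we set
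\[
\zeta=\frac{e\,t\,\psi}{\varrho}\,\frac{\overline{G(x,\cdot)}}{|G(x,\cdot)|},\qquad v=G\zeta.
\]
Then $|v|\le t\psi$ on $X$ and $v(x)=e\,t\,\psi(x)$. Since $\varrho>\gamma_+$, condition \eqref{eq:crit} holds on $X$ with $r=t\psi$ for large $R$. Hence $(y_0+v,\omega,\zeta)\in\calF(\hat B)$ for a measurable $\omega$. As $x$ and $e$ vary, these points attain every bound of $\hat B$. Therefore $B_\nu\supset\hat B$ implies $B_{\nu+1}\supset\hat B$. The last assertion holds because $(y\pm\zeta)/(1\pm\omega)$ is bounded independently of $R$.
\end{proof}

\begin{remark}
One may also update each bound as soon as it has been computed, as in the variant \texttt{warm} of \cite{PM}. Since $\calF(B)$ is monotone in $B$, the box after $\nu$ such sweeps lies between $B^*$ and $B_\nu$, and no single update cuts into $\hat B$. All convergence and stalling statements in this article thus hold for every order of the updates.
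\end{remark}

\section{Analysis of the model problems}\label{sec:models}

\subsection{Exactness of OBBT for \texorpdfstring{\eqref{eq:ocpe}}{(OCPE)}}\label{sec:elliptic}
For $h\ge0$, we consider the locally averaged state equation of \cite{LM,PM},
\begin{equation}\label{eq:avg}
Lu+(P_hw)(P_hu)=f.
\end{equation}
It is coercive uniformly in $w\in\wad$ because $w_\ell>-\lambda$. Its relaxation is $Lu+z=f$, together with the McCormick inequalities for $z=(P_hw)y$ and bounds $a\le y\le b$ on $y=P_hu$. Only $P_hw$ enters the constraints, so a finer grid for $w$ does not affect OBBT. We set $\delta=w_u-w_\ell$ and
\[
M=\delta P_h(L+w_uP_h)^{-1},\quad y_u=P_h(L+w_uP_h)^{-1}f,\quad \theta=\frac{w_u-P_hw}{\delta},\quad\eta=\frac{w_uy-z}{\delta}.
\]
For $h>0$, the operator $M$ acts on cellwise constant functions. The state equation becomes $y=y_u+M(\theta y)$ with $0\le\theta\le1$, and its relaxation becomes
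\begin{equation}\label{eq:mccE}
y=y_u+M\eta,\qquad\theta a\le\eta\le\theta b,\qquad(1-\theta)a\le y-\eta\le(1-\theta)b.
\end{equation}
This is \eqref{eq:mcc} with $\omega=2\theta-1$, $\zeta=2\eta-y$, and $G=(2I-M)^{-1}M$.

We first show that $M$ preserves order. The usual test with $u^-$ fails because $\int(P_hu^+)u^-$ need not vanish.

\begin{theorem}[Maximum principle under local averaging]\label{thm:mp}
There is $c_0>0$, depending only on $\Omega$, $\kappa$, and the ellipticity bounds of $A$, such that $M$ preserves nonnegativity whenever $w_uh^2\le c_0$.
\end{theorem}
\begin{proof}
If $w_u\le0$, then $M=\delta\sum_{l\ge0}|w_u|^l(P_hL^{-1})^{l+1}$, which converges because $|w_u|<\lambda$. This case and the case $h=0$ thus follow from (E1). Let $w_u>0$ and $h>0$.

\textbf{Main idea.} We add a large potential on the cores to both sides of the equation. A Harnack inequality shows that the new source term on the cores outweighs the nonlocal term.

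Let $\Gamma\ge1$ be the constant from Lemma~\ref{lem:harnack}. We set $c_0=1/(8\Gamma^4)$, $t=8\Gamma^4w_u\le h^{-2}$, and $\calG=(L+t1_Z)^{-1}$. Let $\eta\ge0$, $\eta\ne0$, be cellwise constant. For $\beta\in[0,w_u]$, let $u=u_\beta$ solve $Lu+\beta P_hu=\eta$. Then
\[
u=s-e,\qquad s=\calG(\eta+t1_Zu),\qquad e=\beta\,\calG P_hu.
\]

\textbf{A self-improving estimate.} Suppose that
\begin{equation}\label{eq:boot}
0\le P_hu\le4\Gamma u\quad\text{on }Z.
\end{equation}
Then $s>0$ in $\Omega$ by (E2), $e\ge0$, and \eqref{eq:harnack1} applies to both $s$ and $e$. By \eqref{eq:harnack2} and \eqref{eq:boot},
\[
e\le\beta\Gamma\,\calG(1_ZP_hu)\le4\beta\Gamma^2\,\calG(1_Zu)\le\frac{s}{2\Gamma^2}\quad\text{on }Z.
\]
For every cell $Q$, we use \eqref{eq:harnack1} and $|Q|\le\Gamma|Q^\circ|$ to obtain
\[
\avg_Qe\le\Gamma\min_{Q^\circ}e\le\frac1{2\Gamma}\min_{Q^\circ}s\le\frac12\avg_Qs.
\]
Consequently,
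\[
0<\tfrac12P_hs\le P_hu\le P_hs\le\Gamma s\le2\Gamma u\quad\text{on }Z,
\]
so both inequalities in \eqref{eq:boot} are strict.

\textbf{Continuation.} The map $\beta\mapsto u_\beta$ is continuous into $C(\overline\Omega)$, and $Z$ is compact. Hence the set of $\beta\in[0,w_u]$ that satisfy \eqref{eq:boot} is open and closed. It contains $0$ by (E1) and \eqref{eq:harnack1} with $V=0$. Thus it contains $w_u$, which gives $M\eta\ge0$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $h\ge0$ with $w_uh^2\le c_0$. Let $B_\nu=[a_\nu,b_\nu]$ be the OBBT iterates for \eqref{eq:avg} from any valid box $B_0$.
\begin{enumerate}
\item The exact box is $[a^*,b^*]=[P_h\underline u,P_h\overline u]$, where $\underline u$ and $\overline u$ are the unique solutions of
\[
L\underline u+w_u(P_h\underline u)^+-w_\ell(P_h\underline u)^-=f,\qquad
L\overline u+w_\ell(P_h\overline u)^+-w_u(P_h\overline u)^-=f.
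\]
\item With $\vartheta\coloneqq(w_u-w_\ell)/(\lambda+w_u)<1$ and $C$ independent of $h$, $f$, and $B_0$,
\[
\|b_\nu-b^*\|_{L^\infty}\le C\vartheta^\nu\|b_0-b^*\|_{L^\infty},\qquad
\|a_\nu-a^*\|_{L^\infty}\le C\vartheta^\nu\|a_0-a^*\|_{L^\infty}.
\]
\item Suppose in addition that
\begin{equation}\label{eq:super}
b_0\ge y_u+Mb_0^+,\qquad a_0\le y_u-Ma_0^-.
\end{equation}
Then, in every sweep, one feasible point attains all new upper bounds and one attains all new lower bounds. Let $s=(b_\nu^+-a_\nu^+)/(b_\nu-a_\nu)\in[0,1]$, with $s=0$ where $a_\nu=b_\nu$, and let $g=\delta(b_\nu^+-sb_\nu)$. Then $a_{\nu+1}=P_h\check u$ and $b_{\nu+1}=P_h\hat u$, where
\begin{equation}\label{eq:two}
L\check u+(w_\ell+\delta s)P_h\check u=f-g,\qquad L\hat u+(w_u-\delta s)P_h\hat u=f+g.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat the upper bounds, since the lower ones follow by replacing $f$ with $-f$. Testing $Lu+w_uP_hu=\eta=P_h\eta$ with $u$ gives $(\lambda+w_u)\|P_hu\|_{L^2}\le\|\eta\|_{L^2}$. Hence $\|M\|_{L^2\to L^2}\le\vartheta$. By (E1), $M$ is bounded from $L^2$ to $L^\infty$ uniformly in $h$, so
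\begin{equation}\label{eq:powers}
\|M^\nu\|_{L^\infty\to L^\infty}\le C\vartheta^\nu.
\end{equation}

\textbf{Exact bounds.} The equation for $\overline u$ is equivalent to $b^*=y_u+M(b^*)^+$, which has a unique solution by contraction. This solution is the state for $\theta=1_{\{b^*>0\}}$. By Theorem~\ref{thm:mp}, every state satisfies $y\le y_u+My^+$. Thus $(y-b^*)^+\le M(y-b^*)^+$, and iterating gives $y\le b^*$.

\textbf{Convergence.} In \eqref{eq:mccE}, we have $\eta\le\theta b_\nu\le b_\nu^+$. Therefore $b_{\nu+1}\le y_u+Mb_\nu^+$ and
\[
0\le b_{\nu+1}-b^*\le M\big(b_\nu^+-(b^*)^+\big)\le M(b_\nu-b^*).
\]
The estimate follows from \eqref{eq:powers}.

\textbf{Common optimizer.} Suppose that $[a,b]=B_\nu$ satisfies \eqref{eq:super}. Let $\ell(y)=b^++s(y-b)$ be the chord of $y\mapsto y^+$ over $[a,b]$. Pointwise, the inequalities in \eqref{eq:mccE} describe the convex hull of the vertices $(y,\theta,\theta y)$ with $y\in\{a,b\}$ and $\theta\in\{0,1\}$. Hence they imply $\eta\le\ell(y)$.

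The second equation in \eqref{eq:two} says that $\hat b=P_h\hat u$ solves $\hat b=y_u+M\ell(\hat b)$. For every feasible $(y,\theta,\eta)$, we obtain
\[
(I-Ms)(\hat b-y)=M(\ell(y)-\eta)\ge0,\qquad(I-Ms)(b-\hat b)=b-y_u-Mb^+\ge0.
\]
Since $(I-Ms)^{-1}=\sum_l(Ms)^l$ preserves nonnegativity, $a\le y\le\hat b\le b$. We write $\hat b=(1-t)a+tb$ with $0\le t\le1$ and set $\hat\theta=(1-t)1_{\{a>0\}}+t1_{\{b>0\}}$. Then $(\hat b,\hat\theta,\ell(\hat b))$ is pointwise a convex combination of two vertices and therefore feasible. This proves $b_{\nu+1}=\hat b$. Finally, $\ell(\hat b)\ge\hat b^+$ shows that \eqref{eq:super} carries over to the next sweep.
\end{proof}

\begin{remark}
Condition \eqref{eq:super} holds for $b_0=-a_0=R(I-M)^{-1}1$ with $R\ge\|y_u\|_{L^\infty}$. It holds for large constant bounds, as used in \cite{PM}, if $\max M1<1$. The latter is true for $w_\ell\ge0$ and small $h$: for $h=0$ it follows from the strong maximum principle, and $M1$ converges uniformly as $h\searrow0$ by (E1).
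\end{remark}

\begin{remark}
Apart from the value of the rate, the proof uses only that $M$ preserves nonnegativity and has spectral radius below one. The experiments in \cite{PM} involve convection, mixed boundary conditions, and finite elements for $u$, so Theorem~\ref{thm:mp} does not cover them literally. In such cases, the two properties can be checked on the matrix $M$.
\end{remark}

\subsection{Sharp thresholds for \texorpdfstring{\eqref{eq:ocph}}{(OCPH)}}\label{sec:helmholtz}
Let $\tilde\Omega\Subset\Omega$ be a Lipschitz domain, $D\Subset\tilde\Omega$ be open and nonempty, $[w_\ell,w_u]=[-1,1]$, and $\alpha\ge0$. We consider the relaxation without averaging and the cloaking objective
\[
j(u,w)=\tfrac12\|u+u_0\|_{L^2(D)}^2.
\]
Let $g$ be the symmetric Green's function of the problem in (H). The total field $y=u+u_0$ solves \eqref{eq:state} on $X=\overline{\tilde\Omega}$ with $y_0=u_0$, $\omega=w$, and $G=k^2\tilde q\,g$. The McCormick inequalities for $z=wu$ are equivalent to \eqref{eq:mcc} with $\zeta=z+wu_0$ and the box shifted by $u_0$.

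Assumption~\ref{ass:G} holds for all $k\ge1$. The continuity follows from (H) and the Sobolev embedding. For a solution of the homogeneous state equation, the imaginary part of the energy identity gives vanishing Cauchy data, so the solution is zero by unique continuation. The Fredholm alternative yields $y_\omega$. If these solutions were unbounded, compactness of $G$ would turn a normalized sequence into a nonzero homogeneous solution for a weak-$*$ limit of the controls.

\begin{theorem}\label{thm:helmholtz}
There are $c,C,k_*>0$, depending only on $\Omega$, $\tilde\Omega$, and $D$, such that the following holds for $k\ge k_*$ and $0<\tilde q<1$.
\begin{enumerate}
\item We have $c\,\tilde qk^{3/2}\le\varrho\le C\tilde qk^{3/2}$ and $\frac12|D|-C\tilde qk\le m_\alpha\le\frac12|D|$.
\item If $\tilde q\le ck^{-3/2}$, then $\lim_\nu m_\alpha(B_\nu)\ge m_\alpha-C\tilde qk$ for every valid $B_0$. If $\tilde q\ge Ck^{-3/2}$ and $B_0=R\I$ with $R$ large enough, then $m_\alpha(B_\nu)=0$ for all $\nu$.
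\item The exact box satisfies $m_\alpha(B^*)\ge m_\alpha-C(\tilde qk+\tilde q^2k^{5/2})$. If $\tilde q\ge Ck^{-5/4}$, then $m_\alpha(B)=0$ for every valid box $B$.
\end{enumerate}
\end{theorem}

For example, if $\tilde q=k^{-9/8}$ and $k\to\infty$, the optimal value tends to $|D|/2$, while every McCormick dual bound is eventually zero. The proof needs two-sided estimates of $g$.

\begin{lemma}\label{lem:green}
Let $K\subset\tilde\Omega$ be compact. For all large $k$ and all $e\in\C$ with $|e|=1$,
\[
\|g(x,\cdot)\|_{L^2(\Omega)}\le Ck^{-1/2}\quad(x\in X),\qquad\int_{\tilde\Omega}\big|\Re\big(e\,g(x,\cdot)u_0\big)\big|\ge ck^{-1/2}\quad(x\in K).
\]
\end{lemma}
\begin{proof}
We write $g=g(x,\cdot)$, $r(\xi)=|\xi-x|$, and $\Phi=\frac i4H_0^{(1)}(kr)$.

\textbf{Estimation from above.} Let $\chi$ be a cutoff around $x$ with a fixed radius below $\dist(X,\partial\Omega)$. We have $|\Phi|\le C(kr)^{-1/2}$, and $|\nabla\Phi|\le Ck^{1/2}$ on $\supp\nabla\chi$. Thus $g-\chi\Phi$ solves the problem in (H) with $\|F\|_{L^2}\le Ck^{1/2}$, which gives the first estimate.

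\textbf{Estimation from below.} The reflected wave $g-\Phi$ may have the same order as $\Phi$, so we have to exclude cancellation. Let $a=a(r)\in[0,1]$ be a fixed smooth nonzero function that is supported in an annulus of outer radius less than $\dist(K,\partial\tilde\Omega)$. Testing with $ae^{\mp ikr}\overline{u_0}$ gives
\begin{equation}\label{eq:test}
2\int_{\tilde\Omega}|\Re(egu_0)|\ge\Big|\int g\,a\,e^{\mp ikr}\Big|-\Big|\int\bar g\,a\,e^{ik\varphi}\Big|,\qquad\varphi(\xi)=\mp r-2d\cdot\xi.
\end{equation}

Since $g-\Phi$ solves the homogeneous equation, its circular means about $x$ are a constant multiple of $J_0(kr)$. The circular means of $g$ are therefore $c_+H_0^{(1)}(kr)+c_-H_0^{(2)}(kr)$ with $c_+-c_-=i/4$. We choose the sign such that $|c_\pm|\ge|c_\mp|$, so that $|c_\pm|\ge1/8$. The expansions $H_0^{(1),(2)}(t)=\sqrt{2/(\pi t)}\,e^{\pm i(t-\pi/4)}+O(t^{-3/2})$ and an integration by parts in the oscillating term yield
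\[
\Big|\int g\,a\,e^{\mp ikr}\Big|\ge|c_\pm|\big(ck^{-1/2}-Ck^{-3/2}\big).
\]

For the last term in \eqref{eq:test}, observe that $|\nabla\varphi|^2=5\pm4d\cdot\nabla r$ equals $1$ only on one ray from $x$. We split $a=a_1+a_2$ smoothly so that $a_1$ is supported in a sector of angle $\beta$ around this ray and $a_2$ vanishes near the ray. By the first estimate, $a_1$ contributes at most $C\beta^{1/2}k^{-1/2}$. Moreover,
\[
a_2e^{ik\varphi}=(\Delta+k^2)\frac{a_2e^{ik\varphi}}{k^2(1-|\nabla\varphi|^2)}+O_\beta(k^{-1}),
\]
and $(\Delta+k^2)\bar g=0$ away from $x$. Hence $a_2$ contributes $O_\beta(k^{-3/2})$. We first choose $\beta$ small and then $k$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helmholtz}]
We fix $\chi\in C_c^\infty(\tilde\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $D$, and we set $K=\supp\chi$. By (H) and Lemma~\ref{lem:green},
\begin{equation}\label{eq:Gnorms}
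\|G\|_{L^2\to L^2}\le C\tilde qk,\qquad\|G\|_{L^2\to L^\infty}=\|T\|_{L^2\to L^\infty}\le C\tilde qk^{3/2}.
\end{equation}

\textbf{Spectral radius and optimal value.} The operator $T$ is self-adjoint and compact on $L^2(X)$ and maps this space into $C(X)$. Hence $\varrho=\|T\|_{L^2\to L^2}\ge\avg_XT1$. The bounds on $\varrho$ follow from Lemma~\ref{lem:green} and \eqref{eq:Gnorms}.

The control $w=0$ gives $m_\alpha\le|D|/2$. For $y=u_0+G\zeta$, expanding the square gives
\begin{equation}\label{eq:jlow}
j\ge\tfrac12|D|-C\tilde qk\|\zeta\|_{L^2}.
\end{equation}
If $\tilde qk$ is below a small constant, a Neumann series shows $\|y_\omega\|_{L^2}\le C$, and the lower bound on $m_\alpha$ follows. Otherwise, this bound is trivial for large $C$.

\textbf{Lower estimates of the dual bounds.} If $\tilde qk^{3/2}$ is small, then $\|\tilde T\|_{L^\infty\to L^\infty}\le1/2$. Theorem~\ref{thm:threshold} gives $r_\nu\le2^{-\nu}\|r_0\|_{L^\infty}+1$, and the first claim of part~2 follows from \eqref{eq:zeta} and \eqref{eq:jlow}. For the first claim of part~3, we may again assume that $\tilde qk$ is small. Then \eqref{eq:Gnorms} gives $|y_\omega|\le1+C\tilde qk^{3/2}$, and we apply \eqref{eq:zeta} and \eqref{eq:jlow} to $B^*$.

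\textbf{A relaxed point with objective zero.} We set
\[
w=0,\qquad u=-\chi u_0,\qquad\zeta=\frac{(\Delta\chi+2ik\,d\cdot\nabla\chi)u_0}{k^2\tilde q}.
\]
Then $u$ has compact support and $-\Delta u-k^2u=k^2\tilde q\zeta$, so $u=G\zeta$ on $X$. The objective vanishes at this point. Outside $K$, we have $y=u_0$ and $\zeta=0$, which is feasible for every valid box. On $K$, we have $|y\pm\zeta-u_0|\le1+C/(\tilde qk)$. Thus a valid box satisfies $m_\alpha(B)=0$ provided that
\begin{equation}\label{eq:large}
B\supset u_0+\Big(1+\frac C{\tilde qk}\Big)\I\quad\text{on }K.
\end{equation}
The function $g(x,\cdot)$ is real analytic in $\Omega\setminus\{x\}$ and singular at $x$, hence nonzero a.e. If $\tilde qk^{3/2}$ is large, the second part of Theorem~\ref{thm:threshold} therefore gives \eqref{eq:large} for all $B_\nu$. This completes part~2.

\textbf{Focusing makes the exact box large.} Let $\mu=\min\{\tilde q,c_1/k\}$ with a small constant $c_1$. For $x\in K$ and $e\in\{\pm1,\pm i\}$, we choose
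\[
\omega=\frac\mu{\tilde q}\sgn\Re\big(e\,g(x,\cdot)u_0\big).
\]
By \eqref{eq:Gnorms}, $\|y_\omega-u_0\|_{L^2}\le C\mu k$. We split $G(\omega y_\omega)=G(\omega u_0)+G(\omega(y_\omega-u_0))$ and use both estimates of Lemma~\ref{lem:green} to obtain
\[
\Re\big(e\,(y_\omega-u_0)(x)\big)\ge\mu k^{3/2}(c-C\mu k)\ge\tfrac c2\,\mu k^{3/2}.
\]
Hence $B^*\supset u_0+\frac c2\mu k^{3/2}\I$ on $K$. If $\tilde q\le c_1/k$, this implies \eqref{eq:large} once $\tilde q^2k^{5/2}$ is large. If $\tilde q>c_1/k$, it implies \eqref{eq:large} once $k$ is large.
\end{proof}

\begin{remark}
The sets of true and of relaxed solutions grow with the interval $[w_\ell,w_u]$. Comparison with an inscribed and a circumscribed symmetric interval shows that both critical exponents are the same for all fixed $w_\ell<0<w_u$. Valid bounds on $u$ outside $\tilde\Omega$ do not affect part~3, since the relaxed state $-\chi u_0$ vanishes there.
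\end{remark}

\subsection{The gap caused by the total variation}\label{sec:tv}
We return to \eqref{eq:ocpe}, with $h=0$, a source $f\ge0$, $f\ne0$, and $j=\frac12\|u-u_d\|^2_{L^2(\Omega)}$. Let $S(w)$ denote the state for $w$. By Theorem~\ref{thm:exact}, $B^*=[S(w_u),S(w_\ell)]$, and $S(w_u)>0$ in $\Omega$.

\begin{corollary}\label{cor:gap}
For $0\le\alpha\le1$ and a constant $C$ that depends on the data and on $B_0$,
\[
0\le m_\alpha-m_\alpha(B_\nu)\le C\vartheta^\nu+(m_\alpha-m_0)\le C(\vartheta^\nu+\sqrt\alpha).
\]
If the problem with $\alpha=0$ has a minimizer $w^0$ of bounded variation, then $m_\alpha-m_\alpha(B^*)\le\alpha\TV(w^0)$. If $w^0$ moreover takes only the values $w_\ell$ and $w_u$, then $m_\alpha-m_\alpha(B^*)=o(\alpha)$ as $\alpha\searrow0$.
\end{corollary}
\begin{proof}
If $a\ge-\epsilon$, then \eqref{eq:mccE} gives $-\epsilon\le\eta\le y+\epsilon$. Hence $|\eta-\theta'y|\le\epsilon$ for some $0\le\theta'\le1$, and $y$ has $L^2$-distance at most $C\epsilon$ from the true state for $\theta'$. Theorem~\ref{thm:exact} now yields $m_\alpha(B_\nu)\ge m_0-C\vartheta^\nu$. For $B^*$, we may take $\epsilon=0$, so the relaxed states are exactly the true states. In particular, they form a convex set, and $m_0\le m_\alpha(B^*)\le m_\alpha\le m_0+\alpha\TV(w^0)$.

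Next, let $w\in\wad$ and $\alpha>0$. We extend $w$ by $w_\ell$ and let $\tilde w$ be its average on cubes of side length $\sqrt\alpha$, so that $\TV(\tilde w)\le C/\sqrt\alpha$. For $\|\phi\|_{L^2}=1$ and $p=(L^*+\tilde w)^{-1}\phi$, the product $S(w)p$ is bounded in $H_0^1(\Omega)$ by (E1). The Poincar\'e inequality on the cubes gives
\[
\int\phi\,\big(S(\tilde w)-S(w)\big)=\int(w-\tilde w)S(w)p\le C\sqrt\alpha.
\]
Thus $m_\alpha\le m_0+C\sqrt\alpha$.

For the last claim, let $(y_\alpha,\theta_\alpha,\eta_\alpha)$ be $\alpha^2$-optimal for $m_\alpha(B^*)$, and let $\theta^0$ belong to $w^0$. Strong convexity of $j$ gives $y_\alpha\to S(w^0)$ in $L^2$. Since $M$ is injective, $\eta_\alpha\rightharpoonup\theta^0S(w^0)$. The inequalities $0\le\theta_\alpha a^*\le\eta_\alpha$ and $0\le(1-\theta_\alpha)a^*\le y_\alpha-\eta_\alpha$ then force $\theta_\alpha\to\theta^0$ in $L^1$. Lower semicontinuity of $\TV$ yields $m_\alpha(B^*)\ge m_0+\alpha\TV(w^0)-o(\alpha)$.
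\end{proof}

For $\alpha=0$, the problem is thus a convex problem in the state. We now show that adding the convex penalty $\TV$ makes it hard. We consider $f$ and $u_d$ of the form $\sum_{i\le N'}c_i(x_1)\sin(ix_2)$, where the $c_i$ are piecewise polynomials with rational coefficients and breakpoints. In the rest of this section, $i$ is an index.

\begin{theorem}\label{thm:hard}
Let $\Omega=(-2,2)\times(0,\pi)$, $L=-\Delta$, $[w_\ell,w_u]=[0,1]$, and fix a rational $\alpha>0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $m_\alpha$ up to an error $\varepsilon$, for all such $f\ge0$ and $u_d$, in time polynomial in the encoding length, $\|f\|_{L^\infty}$, $\|u_d\|_{L^\infty}$, and $1/\varepsilon$.
\end{theorem}
\begin{proof}
\textbf{Main idea.} The total variation is constant on the controls that increase from $0$ to $1$ in the variable $x_1$, and these controls form a simplex. We confine their transition to a thin strip and use the Fourier modes in $x_2$ to produce a prescribed quadratic form on the simplex.

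Consider a graph with vertices $2,\dots,N+1$, adjacency relation $\sim$, and clique number $\mathrm{cl}$, whose computation is NP-hard. We may assume that $N$ is large. By the Motzkin--Straus theorem \cite{MS},
\begin{equation}\label{eq:ms}
\max\Big\{\sum_i\sum_{l\sim i}t_it_l:\ t\ge0,\ \sum_it_i\le1\Big\}=1-\frac1{\mathrm{cl}}.
\end{equation}
All constants below depend only on $\alpha$.

\textbf{Construction.} Let $\sigma=N^{-6}$, $\Sigma=(0,\sigma)\times(0,\pi)$, and $w_0=1_{\{x_1>0\}}$. Let $\phi_2,\dots,\phi_{N+1}$ be copies of $((1-t^2)^+)^3$ that are shifted and rescaled to disjoint supports of length $\sigma/(2N)$ in $(0,\sigma)$. Then $\max\phi_i=1$ and $\|\phi_i'\|_{L^1}=2$.

For $w=w(x_1)$, let $g_i^w$ be the Dirichlet Green's function of $-\partial_1^2+i^2+w$ on $(-2,2)$. Let $\beta_i$ be a rational number within $\sigma$ of
\[
1/g_i^{w_0}(0,0)=i\coth(2i)+\sqrt{i^2+1}\,\coth\big(2\sqrt{i^2+1}\big)=O(N).
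\]
With positive rational parameters $\tau,\Lambda,\mu$, we define
\begin{align*}
U&=(4-x_1^2)\sin x_2+\tau\sum_i\phi_i'(x_1)\sin(ix_2),\\
p_0&=\Lambda\sgn(x_1)\dist(x_1,[0,\sigma])^2(4-x_1^2)\sin x_2,\\
p_1&=-\sum_i\beta_i\sum_{l\sim i}\phi_l'(x_1)\sin(ix_2).
\end{align*}
These functions lie in $W^{2,\infty}\cap H_0^1$. We set $F=(-\Delta+w_0)U$ and $\rho=(-\Delta+w_0)(p_0+\mu p_1)$, and we let $S(w)$ be the state for the source $F$.

Since $|\sin(ix_2)|\le i\sin x_2$, an inverse polynomial choice of $\tau\le1$ gives $\sin x_2\le F\le11\sin x_2$. By comparison, $\frac1{10}(4-x_1^2)\sin x_2\le S(w)\le C$ on $\wad$. With $v=w-w_0$, we have $(-\Delta+w_0)(S(w)-U)=-vS(w)$ and $p_0v\le0$. Therefore
\begin{equation}\label{eq:split}
\int\rho\,(S(w)-U)+\alpha(\TV(w)-\pi)=E(w)+\mu\Psi(w),
\end{equation}
where
\[
E(w)=\int|p_0||v|S(w)+\alpha(\TV(w)-\pi),\qquad\Psi(w)=-\int p_1vS(w).
\]

\textbf{Confinement to monotone controls.} Let $\calZ$ be the set of nondecreasing functions of $x_1$ that equal $0$ for $x_1<0$ and $1$ for $x_1>\sigma$. Then $E=0$ on $\calZ$. We claim that all $w\in\wad$ of bounded variation satisfy
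\begin{equation}\label{eq:eb}
E(w)\ge0,\qquad\dist_{L^1}(w,\calZ)\le CE(w)^{1/4}.
\end{equation}
Let $\chi(x_1)=\cos^2\big(\min\{(|x_1|-\frac14)^+,\frac\pi2\}\big)$ and $\xi=(\chi,-\frac12\chi'\sin2x_2)$. This vector field is Lipschitz, has zero normal trace, and equals $e_1$ on $\Sigma$. Moreover,
\[
|\xi|^2\le\chi^2+\tfrac14(\chi')^2=\chi\le1,\qquad\div\xi=2\chi'\sin^2x_2,\qquad-\int w_0\div\xi=\pi.
\]
Writing $Dw=\mathbf n|Dw|$ and integrating by parts, we find
\[
\TV(w)-\pi=\int(1-\xi\cdot\mathbf n)\,d|Dw|-\int v\div\xi.
\]
On $\supp\chi'$, we have $|p_0|S(w)\ge c\Lambda\sin^2x_2$. We fix $\Lambda=\Lambda(\alpha)$ such that $|p_0|S(w)\ge2\alpha|\div\xi|$. With $W=\dist(x_1,[0,\sigma])^2(4-x_1^2)^2\sin^2x_2$, it follows that
\[
E(w)\ge c\int W|v|+\frac\alpha2\int_\Sigma|\mathbf n-e_1|^2\,d|Dw|\ge0.
\]

For the distance estimate, we may assume $E(w)\le1$, so that $\TV(w)\le\pi+1/\alpha$. Since $\int_{\Omega\setminus\Sigma}W^{-1/3}\le C$, H\"older's inequality gives $\|v\|_{L^1(\Omega\setminus\Sigma)}\le CE(w)^{1/4}$. The Cauchy--Schwarz inequality gives
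\[
|D_2w|(\Sigma)+(D_1w)^-(\Sigma)\le CE(w)^{1/2}.
\]
On $\Sigma$, the first term controls the $L^1$-distance from $w$ to its average in $x_2$. The second term controls the distance from this average to its running essential supremum. This proves \eqref{eq:eb}.

By duality, $\|S(w)-S(\tilde w)\|_{L^1}\le C\|w-\tilde w\|_{L^1}$. Hence $\Psi$ is Lipschitz in $L^1$ with constant $C\|p_1\|_{L^\infty}$, which is polynomially bounded in $N$. By \eqref{eq:eb} and Young's inequality,
\begin{equation}\label{eq:pen}
\inf_{\wad}(E+\mu\Psi)=\mu\inf_{\calZ}\Psi+O\big((\mu\|p_1\|_{L^\infty})^{4/3}\big).
\end{equation}
We choose $\mu\le1$ inverse polynomial with $(\mu\|p_1\|_{L^\infty})^{4/3}\le\varepsilon\coloneqq\mu\tau N^{-3}$.

\textbf{The quadratic form.} For $w\in\calZ$, the Fourier modes decouple. For $i\ge2$, the $i$-th sine coefficient of $S(w)$ is $\tau\big(\phi_i'-\int g_i^w(\cdot,s)(v\phi_i')(s)\,ds\big)$. Since $\phi_l'\phi_i'=0$ for $l\ne i$,
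\[
\Psi(w)=-\frac{\pi\tau}2\sum_i\sum_{l\sim i}\iint\beta_i\,g_i^w(r,s)\,(v\phi_l')(r)\,(v\phi_i')(s)\,dr\,ds.
\]
The function $g_i^w$ takes values in $[0,1]$. It is $1$-Lipschitz in each variable, because it is monotone and convex on both sides of its peak, where the slope jumps by one. The resolvent identity gives $|g_i^w-g_i^{w_0}|\le\sigma$. Thus $\beta_ig_i^w=1+O(N\sigma)$ on $[0,\sigma]^2$.

Furthermore, $\int v\phi_i'=-t_i$ with $t_i=\int\phi_i\,dw$. Here $dw$ is an arbitrary probability measure on $[0,\sigma]$, so $t$ ranges over the set in \eqref{eq:ms}. We conclude that
\begin{equation}\label{eq:form}
\inf_{\calZ}\Psi=-\frac{\pi\tau}2\Big(1-\frac1{\mathrm{cl}}+O(N^{-3})\Big).
\end{equation}

\textbf{The tracking instance.} We set $f=\varepsilon F\ge0$ and $u_d=-\rho/\varepsilon$. The state is then $\varepsilon S(w)$, and $j=\frac12\|u_d\|_{L^2}^2+\int\rho S(w)+O(\varepsilon^2)$. Combining \eqref{eq:split}, \eqref{eq:pen}, and \eqref{eq:form} gives
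\[
m_\alpha=\frac12\|u_d\|_{L^2}^2+\int\rho U+\alpha\pi-\frac\pi2N^3\varepsilon\Big(1-\frac1{\mathrm{cl}}\Big)+O(\varepsilon).
\]
The first three terms are rational multiples of $\pi$ that are computable in polynomial time. Different clique numbers change the fourth term by at least $N\varepsilon$. Thus an $\varepsilon$-approximation of $m_\alpha$ determines $\mathrm{cl}$. The data are computable in polynomial time, and their norms and $1/\varepsilon$ are polynomially bounded in $N$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For \eqref{eq:ocpe}, bound tightening need not be a bottleneck. It is exact, its rate is mesh-independent, and its LPs can be replaced by two PDE solves per sweep or by two semilinear equations altogether. For tracking problems with nonnegative source, the remaining gap is due to the total variation, and closing it is NP-hard in general. For \eqref{eq:ocph} at high frequency, faster or better tightening cannot help, because even the exact pointwise bounds admit a perfect cloak in the relaxation.

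Our results concern bounds that are valid for all admissible controls. We have not analyzed tightening with a cut on the objective value or its interaction with branching. The exact threshold for complex equations between $1/\sqrt2$ and $1+\sqrt2$ also remains open.

\appendix
\section{Appendix}
The following Harnack inequality holds uniformly for all cells, including those at the boundary. Its proof adapts a known argument for the Carleson estimate; see \cite{CFMS,DS}.

\begin{lemma}\label{lem:harnack}
There is $\Gamma\ge1$, depending only on $\Omega$, $\kappa$, and the ellipticity bounds of $A$, such that $|Q|\le\Gamma|Q^\circ|$ for all cells and the following holds. Let $0\le V\le h^{-2}$ and $\calG=(L+V)^{-1}$. Let $\eta\ge0$ be cellwise constant, and let $\phi\ge0$ be bounded and supported in $Z$. Then
\begin{align}
P_h\calG(\eta+\phi)&\le\Gamma\,\calG(\eta+\phi)&&\text{on }Z,\label{eq:harnack1}\\
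\calG\eta&\le\Gamma\,\calG(1_Z\eta)&&\text{on }Z.\label{eq:harnack2}
\end{align}
\end{lemma}
\begin{proof}
The volume bound is immediate. Let $v=\calG(\eta+\phi)\ge0$ and $d(x)=\min\{\dist(x,\partial\Omega),h\}$. We fix a cell $Q$ and set $\mu=\min_{Q^\circ}v$ and $\Omega_l=\Omega\cap U_{lh}(x_Q)$. We have to show $\avg_Qv\le C\mu$.

\textbf{Harnack chains.} Since $\Omega$ is Lipschitz and $d\ge\kappa h$ on $Z$, a minimum point of $v$ in $Q^\circ$ can be joined to any $x\in\Omega_3$ by at most $C(1+\log(h/d(x)))$ points $x_l$ with $|x_{l+1}-x_l|\le d(x_l)/16$. Applying (E2) with the radii $d(x_l)/4$ along the chain gives
\begin{equation}\label{eq:chain}
\avg_{U_{d(x)/4}(x)}v\le C\,(h/d(x))^\beta\mu\qquad(x\in\Omega_3)
\end{equation}
for some $\beta\ge1$. A covering by a bounded number of such balls yields
\begin{equation}\label{eq:inner}
\int_{\Omega_3\cap\{d\ge\kappa h/2\}}v\le Ch^n\mu.
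\end{equation}
Let $p=1/(2\beta)$. We raise \eqref{eq:chain} to the power $p$, use Jensen's inequality, and integrate over $x\in\Omega_3$. Fubini's theorem and the Lipschitz property of $\partial\Omega$ give
\begin{equation}\label{eq:smallp}
\int_{\Omega_2}v^p\le C\mu^p\int_{\Omega_3}(h/d)^{1/2}\le Ch^n\mu^p.
\end{equation}

\textbf{Size of the source.} Let $Q'$ be a cell that meets $\Omega_2$, so that $Q'\subset\Omega_3$. Let $\psi$ solve $(L+V)\psi=1$ in the core of $Q'$ with zero boundary values. Testing with a bump function of width comparable to $h$ gives $\|\nabla\psi\|_{L^2}^2\ge ch^{n+2}$. Testing with $\psi$ then gives $\int\psi\ge ch^{n+2}$. By comparison, $v\ge\eta|_{Q'}\,\psi$ on the core. Hence \eqref{eq:inner} implies $\eta\le Ch^{-2}\mu$ on $\Omega_2$.

\textbf{Boundary layer.} Let $x\in Q$ with $d(x)<\kappa h/2$. The ball $U_{\kappa h/2}(x)$ lies in $U_{2h}(x_Q)$ and does not meet $Z$. The extension of $v$ by zero satisfies $Lv\le Ch^{-2}\mu$ in this ball, where $A$ is extended by the identity. To see this, multiply a nonnegative test function by $\min\{v/\epsilon,1\}$ and let $\epsilon\searrow0$. Now (E3) and \eqref{eq:smallp} give $v(x)\le C\mu$. Together with \eqref{eq:inner}, this proves \eqref{eq:harnack1}.

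\textbf{Duality.} The same argument applies to $L^*$. For every bounded $\phi\ge0$ supported in $Z$, it gives
\[
\int\phi\,\calG\eta=\sum_Q\eta|_Q\int_Q\calG^*\phi\le C\sum_Q\eta|_Q\int_{Q^\circ}\calG^*\phi=C\int\phi\,\calG(1_Z\eta).
\]
This is \eqref{eq:harnack2} after enlarging $\Gamma$.
\end{proof}

\end{document}
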